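# The Optimal Forward Process: a Second-Order Variational Bound for Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational bound of a diffusion probabilistic model (DPM) depends on a reverse process and a forward process. Analytic-DPM optimizes the reverse variance, which leaves a gap of order $1/K$ after $K$ steps. However, a pretrained model fixes only the marginals $q(x_n|x_0)$ of the forward process. We optimize the bound over all couplings of these marginals, keeping the sampler unchanged. The optimal gap has order $1/K^2$, and we give its exact leading coefficient in terms of the score function. The analytic variance still minimizes this coefficient, but its advantage over handcrafted variances also falls to order $1/K^2$. For any data in $\mathbb R^d$ with a finite second moment, the gap is $\tilde O(d\Lambda/K^2)$, where $\Lambda\le 10d$ is a high-probability bound on the normalized Jacobian of the denoiser. The factor $d\Lambda$ is sharp. The result also improves the factor $d\min\{d,\Lambda^2\}$ in the best KL guarantee we know for the standard DDPM sampler.

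## 1 Introduction

A DPM generates data by a chain of Gaussian transitions, and its likelihood is usually reported through a variational bound (Ho et al., 2020). Bao et al. (2022) found the reverse variance that minimizes this bound, for each forward process in the family of Song et al. (2021). Even with that variance and an exact score, $K$ steps leave a gap of order $1/K$. The known remedy gives each reverse transition a full, state-dependent covariance (Akhtar et al., 2026).

The forward process is also a variable of the problem. The sampler never uses it, and the training loss depends only on its marginals $q(x_n|x_0)$. Every coupling of these marginals therefore gives a valid bound for the same model. We ask how tight the best of these bounds is, and whether the analytic variance remains optimal for it.

Within the family of Song et al., nothing beats the DDPM forward process. Outside it, the whole first-order gap can be removed. We construct a forward process that does so and prove a lower bound with the same leading constant. The constant consists of two squared norms of derivatives of the score.

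The construction keeps the marginals exact, so it also controls the output of a sampler whose score is accurate only in $L^2$. This reduces the number of DDPM steps known to suffice for KL error $\epsilon^2$ from $\tilde O(\min\{d,\Lambda\sqrt d\}/\epsilon)$ (Jiao et al., 2025) to $\tilde O(\sqrt{d\Lambda}/\epsilon)$. All results are theoretical.

## 2 Background

Let $x_0\in\mathbb R^d$ have a finite second moment. Given $\beta_n\in(0,1)$, put $\alpha_n=1-\beta_n$, $\bar\alpha_n=\prod_{i\le n}\alpha_i$ and $\bar\beta_n=1-\bar\alpha_n$. Let $\mathcal Q$ be the set of **all** forward processes $q(x_{1:N}|x_0)$ with
$$q(x_n|x_0)=\mathcal N(\sqrt{\bar\alpha_n}\,x_0,\ \bar\beta_nI),\qquad 1\le n\le N.$$
They share the marginal laws $q_n$ of $x_n$. The set contains the DDPM forward process and the DDIM family of Song et al. (2021).

Write $\gamma_n=\bar\alpha_n/\bar\beta_n$ for the signal-to-noise ratio (SNR). There are $K=N-1$ steps, of relative sizes $\delta_n=\gamma_{n-1}/\gamma_n-1$. For $2\le n\le N$, the reverse transitions are
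$$p(x_{n-1}|x_n)=\mathcal N\Big(\frac{x_n+\beta_ns_n(x_n)}{\sqrt{\alpha_n}},\ \sigma_n^2I\Big),\qquad \sigma_n^2=\tilde\beta_n(1+c_n\delta_n),\quad c_n\in[0,1],\tag{1}$$
where $\tilde\beta_n=\beta_n\bar\beta_{n-1}/\bar\beta_n$. We take $s_n=\nabla\log q_n$ unless stated otherwise.

The range $c_n\in[0,1]$ corresponds to the bounds $\tilde\beta_n\le\sigma_n^2\le\beta_n/\alpha_n$ of Bao et al. (2022). The handcrafted variances $\tilde\beta_n$ and $\beta_n$ have $c_n=0$ and $c_n=\bar\alpha_n$. The analytic variance has
$$c_n=u(\gamma_n):=1-\bar\beta_n\,\mathbb E\|\nabla\log q_n(x_n)\|^2/d .$$

Define the **gap** of $q\in\mathcal Q$ and the optimal gap by
$$G(q)=D_{\rm KL}\Big(q(x_{0:N})\,\Big\|\,q_N(x_N)\prod_{n=2}^Np(x_{n-1}|x_n)\;q(x_0|x_1)\Big),\qquad G^*=\inf_{q\in\mathcal Q}G(q).$$
The variational bound equals $G(q)$ plus terms that depend neither on the coupling nor on the transitions (1). By data processing, the law $p_1$ of the sampler's output satisfies
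$$D_{\rm KL}(q_1\|p_1)\le D_{\rm KL}(q_N\|p_N)+G^*.\tag{2}$$
The optimization separates over timesteps, so $G^*=\sum_{n=2}^NG_n^*$ (Lemma 1).

Let $S_\gamma$ and $T_\gamma$ be the second and third central moments of $\sqrt\gamma x_0$ given $\sqrt\gamma x_0+z$, where $z\sim\mathcal N(0,I)$. They are derivatives of the score:
$$S_{\gamma_n}=I+\bar\beta_n\nabla^2\log q_n,\qquad T_{\gamma_n}=\bar\beta_n^{3/2}\nabla^3\log q_n.$$
With $\|\cdot\|$ the Euclidean or Frobenius norm, set
$$A_c(\gamma)=\mathbb E\|S_\gamma-cI\|^2,\qquad B(\gamma)=\mathbb E\|T_\gamma\|^2 .$$
Since $u=\mathbb E\operatorname{tr}S_\gamma/d\in[0,1]$, we have
$$A_c=A_u+d(c-u)^2.\tag{3}$$

Below, $C$ denotes absolute constants. In statements about bounded data, $O(\cdot)$ refers to $\delta_n\to0$ for a fixed data law. It is uniform over $c_n\in[0,1]$ and over $\gamma_n$ in compact subsets of $(0,\infty)$.

## 3 Analytic Form of the Optimal Gap

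We first record what the DDIM family can achieve.

**Proposition 1.** *(The DDIM family is first order, proof in Appendix A.2)* Over all DDIM forward processes and all Gaussian reverse transitions with constant isotropic variance, the gap is minimized by the DDPM forward process together with (1) at $c_n=u(\gamma_n)$. For bounded data and any $c_n$, step $n$ of the DDPM forward process contributes
$$\tfrac14\,\delta_n^2\,A_{c_n}(\gamma_n)+O(\delta_n^3).$$

A general coupling gains a full order.

**Theorem 1.** *(Score representation of the optimal gap, proof in Appendix A.3)*

(a) For every data law and every step size,
$$G_n^*\le\delta_n^3(1+c_n\delta_n)\Big[\frac{A_{c_n}(\gamma_n)}8+\frac{B(\gamma_n)}{24}\Big]+\frac14\int_0^{\delta_n}(\delta_n-t)^2B\big((1+t)\gamma_n\big)\,dt.\tag{4}$$

(b) For bounded data, this is exact to leading order:
$$G_n^*=\tfrac18\,\delta_n^3\,\big[A_{c_n}(\gamma_n)+B(\gamma_n)\big]+O(\delta_n^{7/2}).\tag{5}$$

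The proof has three main steps.

- Given $x_0$, one timestep is a Schrödinger bridge problem. Any suitable path of transport maps gives a coupling with exact marginals and an explicit bound on its cost (Lemma 3).
- We perturb the path that is optimal for isotropic Gaussian data. The terms linear in the perturbation cancel, except for a log-determinant. That log-determinant equals the information gained in the step, up to a third-order error (Lemma 4).
- For the lower bound, we find a test function that has mean zero under every admissible coupling and yields the same constant.

The forward process has a simple description. Between two timesteps, DDPM refreshes the standardized noise by an Ornstein–Uhlenbeck process. Ours uses a Langevin diffusion with the same Gaussian invariant law, preconditioned through the Jacobian of the denoiser.

By (3) and (5), the analytic variance uniquely minimizes the leading coefficient. Another variance costs an extra $d\delta_n^3(c_n-u)^2/8$ to leading order, compared with $d\delta_n^2(c_n-u)^2/4$ under the DDPM forward process. Thus, on fine trajectories, the first-order gain from the analytic variance can be obtained without changing the generative model. This conclusion concerns small $\delta_n$ only. Short, evenly spaced trajectories contain steps with large $\delta_n$.

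### 3.1 Bounding the Optimal Gap for Arbitrary Data

Let $R=\log(\gamma_1/\gamma_N)$, and let $\Lambda\ge1$ satisfy
$$\mathbb P(\|S_\gamma\|_{\rm op}>\Lambda)\le d^{-4}\qquad\text{for all }\gamma\in[\gamma_N,\gamma_1].\tag{6}$$
The value $\Lambda=10d$ works for every data law (Lemma 5). For log-concave data, $\Lambda=1$ works by the Brascamp–Lieb inequality.

**Theorem 2.** *(Bounds of the optimal gap, proof in Appendix A.4)* If $\delta_n\le\bar\delta\le1$ for all $n$, then
$$G^*\le C\,d\,(R+1)\min\{\bar\delta,\ \Lambda\bar\delta^2\}.\tag{7}$$
If (1) uses a learned score $s_n$, its optimal gap $\hat G^*$ satisfies
$$\hat G^*\le\big(\sqrt{G^*}+\varepsilon_{\rm sc}\big)^2,\qquad \varepsilon_{\rm sc}^2=\frac12\sum_{n=2}^N\delta_n\bar\beta_n\,\mathbb E_{q_n}\|s_n-\nabla\log q_n\|^2.\tag{8}$$

In particular, take $K\ge2R$ steps equally spaced in log-SNR. Then (2) gives
$$D_{\rm KL}(q_1\|p_1)\le D_{\rm KL}(q_N\|p_N)+\Big(\frac{C\sqrt{d\Lambda}\,(R+1)^{3/2}}{K}+\varepsilon_{\rm sc}\Big)^2 .$$
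This covers DDPM with either handcrafted variance and Analytic-DDPM with its clipped estimate. It needs no smoothness of the learned score.

The product $d\Lambda$ in (7) cannot be improved.

**Proposition 2.** *(Tightness of the bound, proof in Appendix A.5)* There are absolute constants $k_0,\kappa>0$ with the following property. For all $k_0\le k\le d$, some data law on $[-1,1]^d$ satisfies (6) on $[\gamma_N,\gamma_1]=[10^{-2},10^2]$ with $\Lambda=100k$, and has
$$\liminf_{K\to\infty}K^2G^*\ge\kappa\,d\Lambda$$
for equal log-SNR spacing and every choice of $c_n\in[0,1]$.

This lower bound concerns the variational gap. We do not claim it for the output divergence in (2).

## 4 The Optimal Trajectory

Assume the data are bounded and not a point mass. Then $A_c>0$, since otherwise the denoiser would be affine and bounded, hence constant. Let $c_n=c(\gamma_n)$ with $c$ continuous. Let $\log\gamma_n=\ell((N-n)/K)$, where $\ell\in C^1[0,1]$ and $\ell'>0$. Proposition 1 and (5) give Riemann sums, so
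$$K\,G(q_{\rm DDPM})\to\frac14\int_0^1(\ell')^2A_c(e^\ell)\,d\tau,\qquad K^2G^*\to\frac18\int_0^1(\ell')^3(A_c+B)(e^\ell)\,d\tau .$$
By Jensen's inequality, the second limit is smallest when $\ell'\propto(A_c+B)^{-1/3}$. Its minimum over such schedules and variances is
$$\frac18\Big(\int_{\gamma_N}^{\gamma_1}(A_u+B)^{1/3}\,\frac{d\gamma}\gamma\Big)^3 .$$
The usual bound instead selects $\ell'\propto A_u^{-1/2}$. Optimizing the forward process thus preserves the rule for the variance but changes the rule for the trajectory.

## 5 Relationship between the Forward Process and the Reverse Covariance

Suppose instead that we keep the DDPM forward process and give each reverse transition its exact full covariance. The gap of a step is then the left side of (11) below. For bounded data, it equals $\delta_n^3B/12+O(\delta_n^4)$. Comparing with (5), the isotropic sampler attains the same order, with coefficient $(A_c+B)/8$ in place of $B/12$.

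In our approach the derivatives of the score are needed only to evaluate the bound. Lemma 3 also applies to a learned denoiser that is smooth and monotone, with derivatives of polynomial growth. It then gives a likelihood bound for each $x_0$ as an explicit Gaussian expectation, without simulating the forward process.

## 6 Related Work

**Variances and forward processes.** Song et al. (2021) observed that training depends only on the marginals, and Bao et al. (2022) optimized the reverse process for their family. The closest result to Theorem 1 is due to Akhtar et al. (2026). For the DDPM forward process, they show that the path KL is $\Omega(1/K)$ with isotropic covariance and $O(1/K^2)$ with full covariance. Theorem 1 shows that this separation in order disappears over $\mathcal Q$. Nielsen et al. (2024) and Bartosh et al. (2024) learn forward processes with different marginals, which requires training. The latter also build their processes from maps of Gaussian noise.

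**Convergence of DPMs.** Benton et al. (2024) proved the rate $\tilde O(d/K)$ using stochastic localization, and the first branch of (7) is essentially their bound. Li and Yan (2025) obtained $\tilde O(d/K)$ in total variation, and Jain and Zhang (2025) obtained $\tilde O(d^2/K^2)$ in KL. Jiao et al. (2025) proved $\tilde O(d\min\{d,\Lambda^2\}/K^2)$ under a high-probability Lipschitz condition of the type (6). These last three results bound the error of the output law. Samplers with other transitions can be much faster in the accuracy. In particular, Chen et al. (2026) obtain $\sqrt{d\Lambda}\,\mathrm{polylog}(1/\epsilon)$ steps, up to logarithms, by rejection sampling. Our improvement is for the unmodified sampler (1).

**Schrödinger bridges.** Lemma 3 is one direction of the known dynamic formula for entropic transport (Chen et al., 2016; Gentil et al., 2017). Conforti and Tamanini (2021) use this formula for small-noise expansions with fixed endpoints. Here the endpoints merge as the noise vanishes, and we need a non-asymptotic estimate.

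## 7 Conclusion

We optimized the variational bound of a DPM over all forward processes compatible with its training marginals. The gap becomes second order, with a leading coefficient determined by the score and minimized by the analytic variance. The same construction gives a sharper convergence guarantee for DDPM. How much of the improvement can be measured on trained networks remains to be tested.

## A Proofs and Derivations

### A.1 Lemmas

Fix a step $n$, drop its index, and rescale:
$$X=\sqrt{\gamma_n}\,x_0,\qquad x=x_n/\sqrt{\bar\beta_n},\qquad y=\sqrt{(1+\delta)/\bar\beta_{n-1}}\;x_{n-1}.$$
A joint law $\pi$ of $(X,x,y)$ is *admissible* if $X$ has the rescaled data law and
$$x|X\sim\mathcal N(X,I),\qquad y|X\sim\mathcal N\big((1+\delta)X,(1+\delta)I\big).$$
Let $z=x-X$, $m(x)=\mathbb E[X|x]$ and $s=m-x=\nabla\log q(x)$. Then $S=\nabla m\succeq0$ and $T=\nabla S$. Put $D=S-cI$. Since $\delta=\beta_n/(\alpha_n\bar\beta_{n-1})$, the transition (1) becomes
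$$p(y|x)=\mathcal N(x+\delta m(x),\sigma^2I),\qquad\sigma^2=\delta(1+c\delta).$$
The DDPM coupling is $y=x+\delta X+\sqrt\delta\,\xi$. Throughout, $\xi$ denotes a fresh standard Gaussian vector.

The functions $s,S,T$ and their derivatives are polynomials in the posterior moments of $z$, so they have finite moments of all orders. They also grow at most polynomially in $x$. Indeed, if $\mathbb P(\|X\|\le r)\ge1/2$, then
$$\mathbb E[e^{\|z\|^2/2}|x]=(2\pi)^{-d/2}/q(x)\le2e^{(\|x\|+r)^2/2}.$$
These facts justify the integrations by parts below and make the stochastic integrals true martingales.

**Lemma 1.** *(Decomposition over timesteps)* Let $\Delta=I(X;y)-I(X;x)$, where $I(\cdot\,;\cdot)$ is mutual information. Let
$$L(\pi)=\mathbb E\,D_{\rm KL}\big(\pi(y|x,X)\|p(y|x)\big),\qquad \mathsf P=q(x)\,p(y|x)\,q(X|y).$$
Then $L(\pi)-\Delta=D_{\rm KL}(\pi\|\mathsf P)$. Moreover $G^*=\sum_nG_n^*$, where $G_n^*=\inf_\pi L(\pi)-\Delta$ over admissible $\pi$.

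*Proof.* The chain rule gives
$$G(q)=I(x_0;x_N)-I(x_0;x_1)+\sum_{n=2}^N\mathbb E\,D_{\rm KL}\big(q(x_{n-1}|x_{n:N},x_0)\|p(x_{n-1}|x_n)\big).$$
The case of one step is the first claim. By convexity, dropping $x_{n+1:N}$ from the conditioning can only decrease each term. Equality holds when $q$ is Markov given $x_0$. Any admissible one-step couplings can be chained into such a member of $\mathcal Q$. ∎

**Lemma 2.** *(Second moment of a divergence)* For a smooth positive density $\nu$, write $\mathcal D_\nu w=\operatorname{div}w+w\cdot\nabla\log\nu$, applied row by row to matrices. Let $\phi$ be the standard Gaussian density. For a smooth matrix field $M$ with derivatives of polynomial growth,
$$\mathbb E_\phi\|\mathcal D_\phi M\|^2\le\mathbb E_\phi\|M\|^2+\mathbb E_\phi\|\nabla M\|^2.$$
With $U_c=\mathcal D_qD=\operatorname{div}S+Ds$, we also have
$$\mathbb E\|U_c\|^2+\mathbb E\operatorname{tr}(D^2S)=A_c+B,\qquad \mathbb E[s^\top(S-I)s]\le A_1.\tag{9}$$

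*Proof.* We have $\partial_k\mathcal D_\nu w=\mathcal D_\nu\partial_kw+w\cdot\partial_k\nabla\log\nu$. Integrating by parts twice gives the classical identity
$$\mathbb E_\nu(\mathcal D_\nu w)^2=\mathbb E_\nu\sum_{k,l}\partial_kw_l\,\partial_lw_k-\mathbb E_\nu[w^\top(\nabla^2\log\nu)\,w].$$
For the first claim, sum over the rows of $M$ and use Cauchy–Schwarz. For the second, sum over the rows of $D$, using $\nabla^2\log q=S-I$ and the symmetry of $T$. For the third, take $w=s$ and note that the left side is nonnegative. ∎

**Lemma 3.** *(A coupling from a path of maps)* Let $\Phi_\tau(z)$ be smooth on $[0,1]\times\mathbb R^d$ with derivatives of polynomial growth. Suppose $J_\tau=\nabla\Phi_\tau$ satisfies $J_\tau+J_\tau^\top\succeq2I$. For $z\sim\phi$, there is a kernel $\pi(y|z)$ under which $y$ has the law of $\Phi_1(z)$ and
$$\begin{aligned}\mathbb E\,D_{\rm KL}\big(\pi(\cdot|z)\|\mathcal N(\Phi_0(z),\sigma^2I)\big)\le{}&\frac1{2\sigma^2}\int_0^1\mathbb E\|\dot\Phi_\tau\|^2d\tau+\frac12\mathbb E\log\frac{\det J_0}{\det J_1}\\&+\frac{\sigma^2}8\int_0^1\mathbb E\big[\|J_\tau^{-1}\|^2+\|\nabla J_\tau^{-1}\|^2\big]d\tau.\end{aligned}\tag{10}$$

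*Proof.* Each $\Phi_\tau$ is strongly monotone, hence a diffeomorphism, and $\|J_\tau^{-1}\|_{\rm op}\le1$. Let $\rho_\tau$ be the density of $\Phi_\tau(z)$, and let $M=J_\tau^{-\top}$. For a test function $f$,
$$\mathbb E[\nabla f(\Phi_\tau)]=\mathbb E[M\nabla(f\circ\Phi_\tau)]=-\mathbb E[f(\Phi_\tau)\mathcal D_\phi M].$$
Hence $(\nabla\log\rho_\tau)\circ\Phi_\tau=\mathcal D_\phi M$. Define a drift $w_\tau$ by
$$w_\tau\circ\Phi_\tau=\dot\Phi_\tau+\tfrac{\sigma^2}2\mathcal D_\phi M.$$
The continuity equation for $\rho_\tau$ becomes $\partial_\tau\rho=-\operatorname{div}(\rho w)+\frac{\sigma^2}2\operatorname{div}\nabla\rho$.

We use two standard results.

1. A narrowly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against it, is the family of marginals of a solution of the martingale problem (Trevisan, 2016, Theorem 2.5).
2. A Brownian motion plus an adapted drift has relative entropy, with respect to Wiener measure, at most half the expected integral of the squared drift (Lehec, 2013, Proposition 1).

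The first gives a process $dY_\tau=w_\tau(Y_\tau)d\tau+\sigma\,d\mathsf W_\tau$ with $Y_\tau\sim\rho_\tau$. Set $z=\Phi_0^{-1}(Y_0)$ and $y=Y_1$. By the second, applied given $Y_0$, and data processing, the left side of (10) is at most $\frac1{2\sigma^2}\int_0^1\mathbb E\|w_\tau(Y_\tau)\|^2d\tau$.

Expand the square. The cross term is computed from
$$\mathbb E[\dot\Phi\cdot\mathcal D_\phi M]=-\mathbb E\operatorname{tr}(\dot JJ^{-1})=-\tfrac d{d\tau}\mathbb E\log\det J,$$
and Lemma 2 bounds $\mathbb E\|\mathcal D_\phi M\|^2$. ∎

When $\Phi$ depends on $X$, we apply the first result to $(X,Y_\tau)$ with $X$ held constant in time. This gives a kernel that is measurable in $X$.

**Lemma 4.** *(Log-determinant and information)* Let $\Sigma_t$ and $\Theta_t$ be the second and third central moments of $X$ given $x+tX+\mathsf W_t$, where $\mathsf W$ is an independent Brownian motion. Write $\Theta_{t,k}$ for the matrix slices of $\Theta_t$, and $Q_t=(I+(\delta-t)\Sigma_t)^{-1}$. Then
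$$\frac12\mathbb E\log\det(I+\delta S)-\Delta=\frac14\int_0^\delta(\delta-t)^2\sum_k\mathbb E\operatorname{tr}\big[(Q_t\Theta_{t,k})^2\big]dt.\tag{11}$$
The right side lies between $0$ and $\frac14\int_0^\delta(\delta-t)^2B((1+t)\gamma)\,dt$. Moreover, $\omega_n=\int_{\gamma_n}^{\gamma_{n-1}}A_0\,d\gamma/\gamma$ satisfies
$$\mathbb E\operatorname{tr}\Sigma_0-\mathbb E\operatorname{tr}\Sigma_\delta\le\omega_n,\qquad\sum_n\omega_n\le d(R+1).\tag{12}$$

*Proof.* The I-MMSE formula (Guo et al., 2005) gives $\Delta=\frac12\int_0^\delta\mathbb E\operatorname{tr}\Sigma_t\,dt$. The stochastic localization equation (Eldan, 2013; El Alaoui and Montanari, 2022) is
$$d\Sigma_t=\sum_k\Theta_{t,k}\,d\tilde{\mathsf W}_{t,k}-\Sigma_t^2\,dt,$$
where $\tilde{\mathsf W}$ is the innovation Brownian motion. Since $Q_t(\Sigma_t+(\delta-t)\Sigma_t^2)=\Sigma_t$, Itô's formula gives
$$\frac d{dt}\mathbb E\log\det(I+(\delta-t)\Sigma_t)=-\mathbb E\operatorname{tr}\Sigma_t-\frac{(\delta-t)^2}2\sum_k\mathbb E\operatorname{tr}\big[(Q_t\Theta_{t,k})^2\big].$$
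Integration proves (11). The bounds on its right side follow from $0\preceq Q_t\preceq I$ and $\mathbb E\|\Theta_t\|^2=(1+t)^{-3}B((1+t)\gamma)$.

The same equation gives $\frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=-(1+t)^{-2}A_0((1+t)\gamma)$. This proves the first part of (12). It also gives $A_0=d\,(u-\gamma u')$, which proves the second part because $0\le u\le1$. ∎

**Lemma 5.** *(Bounding the third moment by the second)* Condition (6) always holds with $\Lambda=10d$. Under (6), $B\le C\Lambda(d+A_0)$ on $[\gamma_N,\gamma_1]$.

*Proof.* Both $\operatorname{tr}S$ and $\|s\|^2$ are at most $\mathbb E[\|z\|^2|x]$. Jensen's and Markov's inequalities give
$$\mathbb P(\operatorname{tr}S>10d)\le e^{-5d/2}\,\mathbb Ee^{\|z\|^2/4}=e^{-5d/2}2^{d/2}\le d^{-4}.$$

Let $\zeta=X-m$. Then $z=-\zeta-s$ and $\operatorname{div}S=\mathbb E[\|\zeta\|^2\zeta|x]$, so
$$U_0=\mathbb E[(\|z\|^2-d)\zeta\,|\,x]-Ss.$$
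By (9) with $c=0$ and conditional Cauchy–Schwarz,
$$B\le\mathbb E\|U_0\|^2+\mathbb E\operatorname{tr}S^3\le\mathbb E\big[\|S\|_{\rm op}Z\big],$$
where
$$Z=2\,\mathbb E[(\|z\|^2-d)^2|x]+2s^\top Ss+\|S\|^2\ge0 .$$
The second part of (9) gives $\mathbb E[s^\top Ss]\le d+A_1\le2d+A_0$. Hence $\mathbb EZ\le8d+3A_0$, and the event $\|S\|_{\rm op}\le\Lambda$ contributes at most $\Lambda(8d+3A_0)$.

By Jensen's inequality and Gaussian moments, $\|S\|_{\rm op}Z$ has $L^2$ norm at most $Cd^3$. The complementary event therefore contributes at most $Cd^3\cdot d^{-2}=Cd$. ∎

### A.2 Proof of Proposition 1

A DDIM coupling has the form $y=\rho x+(1+\delta-\rho)X+\lambda\xi$, with $\rho^2+\lambda^2=1+\delta$. If $\lambda=0$, then $L=\infty$. Otherwise, moment matching (Bao et al., 2022, Theorem 1) shows that the minimum of $L$ over means and isotropic variances is
$$\frac d2\log\Big(1+u\,\frac{(1+\delta-\rho)^2}{\lambda^2}\Big).$$
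Since $(1+\delta-\rho)^2-\delta\lambda^2=(1+\delta)(1-\rho)^2$, this is minimized at $\rho=1$, the DDPM coupling.

For that coupling and general $c$,
$$L=\frac d2\Big[\frac{1+u\delta}{1+c\delta}-1+\log(1+c\delta)\Big]=\frac{du\delta}2+\frac{d\delta^2}4(c^2-2cu)+O(\delta^3).\tag{13}$$
By (11), $\Delta=du\delta/2-\delta^2A_0/4+O(\delta^3)$. Subtracting gives the claim. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Define
$$a_\tau=1+(1-\tau)c\delta,\qquad b_\tau=a_\tau+\tau\delta,\qquad j_\tau=\sqrt{a_\tau b_\tau}.$$
The functions $a,b$ are affine in $\tau$, with $a\dot b-\dot ab=\sigma^2$ and $\dot a\dot b=-\delta^2c(1-c)$. It follows that
$$\dot j^2=\frac{\sigma^4}{4j^2}-\delta^2c(1-c),\quad \ddot j=-\frac{\sigma^4}{4j^3},\quad \dot j_0=\frac{\delta(1-2c)}2,\quad\int_0^1\frac{\sigma^2}{j^2}\,d\tau=\log(1+\delta).\tag{14}$$
The last identity uses $\frac d{d\tau}\log(b/a)=\sigma^2/j^2$.

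Given $X$, put $g(z)=m(X+z)-X-cz$ and
$$\Phi_\tau(z)=(1+\delta)X+j_\tau z+(1-\tau)\delta\,g(z).$$
Then $\Phi_0=x+\delta m(x)$ is the reverse mean, and $\Phi_1=(1+\delta)X+\sqrt{1+\delta}\,z$ has the law required of $y$. Also,
$$J_\tau=j_\tau I+(1-\tau)\delta D\succeq\big(a_\tau-(1-\tau)c\delta\big)I=I.$$
Lemma 3 thus gives an admissible coupling. We average the three terms of (10) over $X$. Write $\theta=\mathbb E\operatorname{tr}D=d(u-c)$ and
$$\eta=j_1-j_0-\dot j_0=\int_0^1(1-\tau)\ddot j\,d\tau.$$

*First term.* Gaussian integration by parts gives $\mathbb E[z\cdot g]=\theta$ and
$$\mathbb E\|g\|^2=d(u-2cu+c^2)=dc(1-c)+(1-2c)\theta.$$
Since $\dot\Phi=\dot jz-\delta g$, (14) shows that this term equals
$$\frac d8\log(1+\delta)-\frac{\delta\theta\eta}{\sigma^2}.$$

*Second term.* Since $J_0=I+\delta S$ and $J_1=\sqrt{1+\delta}\,I$, it equals
$$\frac12\mathbb E\log\det(I+\delta S)-\frac d4\log(1+\delta).$$

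*Third term.* The second derivative of $v\mapsto v^{-2}$ is at most $6$ on $[1,\infty)$. Apply Taylor's theorem at $j\ge1$ to each eigenvalue of $J$:
$$\|J^{-1}\|^2\le dj^{-2}-2j^{-3}(1-\tau)\delta\operatorname{tr}D+3(1-\tau)^2\delta^2\|D\|^2.$$
From $\partial_kJ^{-1}=-J^{-1}(\partial_kJ)J^{-1}$, we get $\|\nabla J^{-1}\|^2\le(1-\tau)^2\delta^2\|T\|^2$. By (14), this term is at most
$$\frac d8\log(1+\delta)+\frac{\delta\theta\eta}{\sigma^2}+\sigma^2\delta^2\Big(\frac{A_c}8+\frac B{24}\Big).$$

Adding the three terms gives
$$L(\pi)\le\frac12\mathbb E\log\det(I+\delta S)+\sigma^2\delta^2\Big(\frac{A_c}8+\frac B{24}\Big).$$
Lemmas 1 and 4 now prove (4). For bounded data, $B$ is locally Lipschitz in $\gamma$, so the integral term in (4) is $\delta^3B/12+O(\delta^4)$. This proves the upper half of (5).

**Lower bound.** Let $X$ be bounded, so that $m$ and all its derivatives are bounded. Define
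$$V(X,x)=D(x+X-2m)-\operatorname{div}S=D(X-m)-U_c.$$
Since $\mathbb E[X-m|x]=0$, (9) gives
$$\mathbb E\|V\|^2=\mathbb E\operatorname{tr}(D^2S)+\mathbb E\|U_c\|^2=A_c+B.\tag{15}$$

For fixed $X$, the field $V$ is a gradient in $x$. Indeed, $x$, $X$ and $m$ are gradients, $\operatorname{div}S=\nabla\operatorname{tr}S$, and
$$S(x+X-2m)=\nabla\big(m\cdot(x+X)-\|m\|^2\big)-m.$$
Choose $\psi(X,\cdot)$ with $\nabla\psi=V/2$ and $\psi(X,0)=0$. Its derivatives of each positive order are $O(1+\|x\|)$. Put
$$W(X,x,y)=\psi(X,y)-\mathbb E_{\xi'}\,\psi(X,x+\delta X+\sqrt\delta\,\xi'),\qquad \xi'\sim\mathcal N(0,I).$$
Every admissible $\pi$ has $\mathbb E_\pi W=0$. The Donsker–Varadhan inequality therefore gives
$$D_{\rm KL}(\pi\|\mathsf P)\ge-\log\mathbb E_{\mathsf P}e^{\delta W}\ge1-\mathbb E_{\mathsf P}e^{\delta W}.$$
Under $\mathsf P$ we have $y=x+\delta m+\sigma\xi$, and $W=O(\sqrt\delta)(1+\|x\|+\|\xi\|)^2$. As $x$ and $\xi$ have Gaussian tails,
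$$G_n^*\ge-\delta\,\mathbb E_{\mathsf P}W-\tfrac12\delta^2\,\mathbb E_{\mathsf P}W^2-O(\delta^{9/2}).\tag{16}$$

It remains to compute these two moments. The posterior $q(X|y)$ has weight proportional to $\exp(y\cdot X-(1+\delta)\|X\|^2/2)$. Differentiating the normalized weight in $y$ or $\delta$ multiplies it by bounded factors. All Taylor remainders below are therefore bounded by the stated power of $\delta$ times a polynomial in $\|x\|$ and $\|\xi\|$.

*Second moment.* We have $W=\sqrt\delta\,\xi\cdot\nabla\psi(X,x)+O(\delta)$. The laws $q(X|y)$ and $q(X|x)$ are $O(\|y-x\|+\delta)$ apart in total variation. Hence
$$\mathbb E_{\mathsf P}W^2=\tfrac14\delta\,\mathbb E\|V\|^2+O(\delta^{3/2}).$$

*First moment.* Let $h_\delta(x,y)=\int W(X,x,y)\,q(dX|y)$. In the DDPM coupling, $X$ and $x$ are independent given $y$. Therefore
$$\mathbb E_{\mathsf P}W=\mathbb Eh_\delta(x,x+\delta m+\sigma\xi),\qquad0=\mathbb Eh_\delta(x,x+\delta X+\sqrt\delta\,\xi).$$
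Given $x$, the two increments have the same mean. The second moment of the first minus that of the second is $-\delta^2D$. Their third and fourth moments differ by $O(\delta^3)$, and their fifth absolute moments are $O(\delta^{5/2})$.

Expand to fourth order in $y$ and subtract. Replacing $h_\delta$ by $h_0$ in the second-order term costs $O(\delta^3)$. This gives
$$\begin{aligned}\mathbb E_{\mathsf P}W&=-\tfrac12\delta^2\,\mathbb E\operatorname{tr}\big(D\,\nabla_y^2h_0(x,x)\big)+O(\delta^{5/2})\\&=-\tfrac12\delta^2\,\mathbb E\big[\operatorname{tr}(D\nabla^2\psi)+2\nabla\psi\cdot D(X-m)\big]+O(\delta^{5/2}).\end{aligned}$$
Gaussian integration by parts given $X$ yields
$$\mathbb E\operatorname{tr}(D\nabla^2\psi)=\mathbb E\big[\nabla\psi\cdot(D(x-X)-\operatorname{div}S)\big].$$
The expectation in the previous display is thus $\mathbb E[\nabla\psi\cdot V]$, and
$$\mathbb E_{\mathsf P}W=-\tfrac14\delta^2\,\mathbb E\|V\|^2+O(\delta^{5/2}).$$

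Substituting both moments into (16) gives $G_n^*\ge\frac18\delta^3\,\mathbb E\|V\|^2-O(\delta^{7/2})$. With (15), this proves (5). ∎

### A.4 Proof of Theorem 2

Since $\delta_n\le1$, we have $\sum_n\delta_n\le2R$.

**First-order bound.** For the DDPM coupling, the exact expression in (13) is at most $\frac d2(u\delta_n+\delta_n^2)$. By (12), $\Delta\ge\frac12\delta_n(du-\omega_n)$. Thus $G_n^*\le\frac12\delta_n(d\delta_n+\omega_n)$, and summing gives $G^*\le Cd(R+1)\bar\delta$. This proves (7) when $\Lambda\bar\delta\ge1$.

**Second-order bound.** Suppose $\Lambda\bar\delta<1$. Given $x$, the best affine estimate of $X$ from $\delta_nX+\mathsf W_{\delta_n}$ has error $\operatorname{tr}[S(I+\delta_nS)^{-1}]$. By (12),
$$\omega_n\ge\delta_n\,\mathbb E\operatorname{tr}\big[S^2(I+\delta_nS)^{-1}\big]\ge\tfrac12\delta_n\,\mathbb E\big[\|S\|^2\mathbf 1_{\|S\|_{\rm op}\le\Lambda}\big]\ge\tfrac12\delta_n\big(A_0(\gamma_n)-C\big).$$
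The last step uses (6) and the fact that $\|S\|^2$ has $L^2$ norm at most $Cd^2$.

Now insert $A_c\le A_0+d$ and Lemma 5 into (4). We have $\delta_nA_0(\gamma_n)\le2\omega_n+C\delta_n$ and $\int_0^{\delta_n}A_0((1+t)\gamma_n)\,dt\le2\omega_n$. Hence
$$G_n^*\le C\Lambda\bar\delta^2(d\delta_n+\omega_n).$$
Summing with (12) proves (7).

**Learned score.** Let $\mu$ and $\hat\mu$ be the exact and learned means of $y$, and put
$$e_n=\frac{\mathbb E\|\hat\mu-\mu\|^2}{2\sigma^2}\le\frac12\delta_n\bar\beta_n\,\mathbb E\|s_n-\nabla\log q_n\|^2 .$$
Take an admissible $\pi$ with finite gap $g_n=D_{\rm KL}(\pi\|\mathsf P)$. Data processing and the Gaussian form of $p$ give
$$g_n\ge\mathbb E\,D_{\rm KL}\big(\pi(y|x)\|p(y|x)\big)\ge\frac{\mathbb E\|\mathbb E_\pi[y|x]-\mu\|^2}{2\sigma^2}.$$
Replacing $\mu$ by $\hat\mu$ changes the gap to
$$g_n+e_n+\sigma^{-2}\,\mathbb E\big[(\mu-\hat\mu)\cdot(\mathbb E_\pi[y|x]-\mu)\big]\le(\sqrt{g_n}+\sqrt{e_n})^2.$$
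Take the infimum over $\pi$, sum over $n$, and apply Minkowski's inequality to obtain (8). ∎

### A.5 Proof of Proposition 2

By the Gilbert–Varshamov bound, there is a code $\{v_i\}\subset\{\pm1\}^k$ with at least $e^{k/8}$ words and pairwise Hamming distance at least $k/4$. Let $x_0$ consist of $\lfloor d/k\rfloor$ independent uniform codewords, padded with zeros. Then $S_\gamma$ is block diagonal and $\|S_\gamma\|_{\rm op}\le\gamma k\le100k$, so (6) holds.

Consider one block at SNR $\gamma$. Let $r_i$ be the posterior probabilities, $\bar v$ the posterior mean and $\Sigma$ the posterior covariance. Distinct codewords have inner product at most $k/2$, so
$$\|v_i-\bar v\|\ge v_i\cdot(v_i-\bar v)/\sqrt k\ge(1-r_i)\sqrt k/2.$$
The trace of the cube is superadditive on positive semidefinite matrices. Therefore
$$\operatorname{tr}\Sigma^3\ge\sum_ir_i^3\|v_i-\bar v\|^6\ge\frac{k^2}{16}\sum_ir_i^3(1-r_i)^4\|v_i-\bar v\|^2.$$

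Define $F$ by $F''(r)=r(1-r)^4$ and $F(0)=F'(0)=0$. Then $F(1)=1/42$ and $0\le F(r)\le r^3/6$. Stochastic localization gives $dr_i=r_i(v_i-\bar v)\cdot d\tilde{\mathsf W}_\gamma$, so Itô's formula yields
$$\mathbb E\operatorname{tr}\Sigma^3\ge\frac{k^2}8\,\frac d{d\gamma}\,\mathbb E\sum_iF(r_i).$$

We estimate the last expectation at both endpoints as $k\to\infty$.

- At $\gamma=10^{-2}$, the mutual information is at most $k/200$. Fano's inequality gives $\mathbb E\max_ir_i\le1/25+o(1)$, so $\mathbb E\sum_iF(r_i)\le1/150+o(1)$.
- At $\gamma=10^2$, the decoding error is at most $2^ke^{-100k/8}$, so $\mathbb E\sum_iF(r_i)\ge1/42-o(1)$.

For large $k$, each block thus contributes at least $\kappa_1k^2$ to $\int\mathbb E\operatorname{tr}S_\gamma^3\,d\gamma/\gamma$, where $\kappa_1>0$ is absolute.

Since $(v-c)^2\ge v^2/2-1$ for $c\in[0,1]$, (15) gives $A_c+B\ge\frac12\mathbb E\operatorname{tr}S^3-d$. Summing (5) with $R=\log10^4$,
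$$\liminf_{K\to\infty}K^2G^*\ge\frac{R^2}8\Big(\frac{\kappa_1}2\Big\lfloor\frac dk\Big\rfloor k^2-dR\Big).$$
For $k\ge k_0$, the right side is at least a constant multiple of $dk$, as required. ∎
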